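# Bayesian optimization with partially specified queries and dependent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian optimization with partially specified queries, a learner fixes some input variables and the others are drawn from their conditional distribution. The existing regret bound for an unknown input distribution requires independent variables. We remove this requirement, allowing conditional distributions that are Hölder smooth of any order $s>0$ in the specified values. For general kernels, our algorithm has the same rate in the horizon $T$ as the existing bound, plus one unavoidable term that vanishes under independence. For the Gaussian kernel and every Matérn kernel, under an additional overlap condition, we determine the optimal Bayes regret up to logarithmic factors. If $p$ of $d$ variables are specified and the prior has smoothness $\nu$, it is $T^{(\zeta+1)/(\zeta+2)}$, where $\zeta=p(1/s-1/\alpha)_+$ and $\alpha=\min\{2,\nu+(d-p)/2\}$.

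**Keywords** Bayesian optimization · Gaussian process bandit · dependent inputs · regret lower bound

## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function $f$ from a small number of noisy evaluations, using a Gaussian process (GP) prior to decide where to evaluate. Hayashi, Honda and Kashima (2022) introduced BO with partially specified queries (BOPSQ), in which the learner sets only a subset of the input variables and the rest are random. Their main theorem concerns an unknown input distribution with independent coordinates. It bounds the Bayes regret of a Thompson sampling algorithm by

$$O\big(\sqrt{dT\log T}\,(\sqrt{\gamma_T}+\sqrt{m\log T})\big),\tag{1}$$

where $\gamma_T$ is the maximum information gain and $m$ is the largest number of unspecified variables.

Independence is restrictive in the applications that motivate BOPSQ. In crowdsourcing, requesting workers of a certain age also changes the distribution of their experience. The learner must then find out how each specification affects the unspecified variables, and there is a continuum of specifications. Hayashi et al. give an example in which dependence forces the learner to try combinatorially many subsets, but they give no regret bound for dependent inputs.

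This paper determines the cost of dependence as a function of $T$. Our contributions are as follows:

1. We give an algorithm whose regret bound extends (1) to unknown dependent inputs for general kernels (Theorem 1).
2. For the Gaussian kernel and all Matérn kernels, we prove a polynomially smaller bound for the same algorithm (Theorem 2). For Matérn kernels, it improves on (1) polynomially even when the inputs are independent.
3. We prove lower bounds that match Theorem 2, and the new term of Theorem 1, up to logarithmic factors (Theorem 3).

Section 2 reviews BO, and Sect. 3 states the problem. Section 4 presents the algorithm and the bounds. Section 5 discusses earlier work, and Sect. 6 concludes. The proofs are in the appendices.

## 2 Review of Bayesian optimization

Let $\mathcal X=[0,1]^d$ and $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Let $\mu_t$ and $k_t$ be the posterior mean and covariance after evaluations at $x_1,\dots,x_t$. The maximum information gain is

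$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(\mathrm{Id}+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big).$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For a finite signed measure $\rho$, write $\rho g=\int g\,d\rho$ and

$$\|\rho\|_k=\sup_{\|g\|_{\mathcal H}\le1}\rho g\ \le\ \|\rho\|_{\rm TV}=\sup_{|g|\le1}\rho g .$$

The posterior standard deviation $\sigma_t(\rho)$ of $\rho f$ satisfies

$$\sigma_t(\rho)^2=\min_{c\in\mathbb R^t}\Big\{\Big\|\rho-\sum_i c_i\delta_{x_i}\Big\|_k^2+\sigma^2|c|_2^2\Big\}.\tag{2}$$

Thus $\sigma_t$ is a seminorm that is nonincreasing in $t$ and bounded by $\|\cdot\|_k$.

The Gaussian kernel is $\exp(-|x-y|_2^2/(2l^2))$. The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(2\nu/l^2+|\omega|_2^2)^{-\nu-d/2}$. We set $\nu=\infty$ for the Gaussian kernel.

## 3 Problem setting

### 3.1 Notation

The learner is given a nonempty family $\mathcal I\subset2^{[d]}$ of *control variable sets*. An *action* is a pair $a=(I,u)$ with $I\in\mathcal I$ and $u\in[0,1]^I$. We write $x=(u,z)$, where $z$ contains the variables in $\bar I=[d]\setminus I$.

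For $s>0$, put $q=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the partial derivatives of order at most $q$ and the $(s-q)$-Hölder constants of those of order $q$. Hölder constants refer to the maximum norm.

A *dyadic number* is one of $1,\frac12,\frac14,\dots$. Dyadic cubes are half-open, except that the upper faces are included when we partition $[0,1]^I$. A zero-dimensional space counts as one cube.

Constants $c,C>0$, including those in $O(\cdot)$, may depend on $d,k,\sigma$ and on the parameters $s,L$ below. They never depend on $T\ge3$ or on the input distribution. The notation $\tilde O$ also hides powers of $\log T$.

### 3.2 Framework

An input distribution $P$ is a law on $\mathcal X$ together with conditional laws $P_{I,u}$ of $X^{\bar I}$ given $X^I=u$, specified for every action. For a product law these are the marginals. The distribution is unknown and is fixed before $f$ is drawn.

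In iteration $t$, the learner chooses $a_t=(I_t,u_t)$, observes $z_t\sim P_{a_t}$, and observes a noisy evaluation of $f$ at $x_t=(u_t,z_t)$.

We assume that, for some $\kappa\in(0,1]$ and $b,b'>0$,

$$\mathbb P(\|f\|_{C^\kappa}>y)\le b'e^{-(y/b)^2}\qquad(y>0).\tag{3}$$

The assumptions of Hayashi et al. (2022, Theorem 2) imply (3) with $\kappa=1$. By the theorems of Kolmogorov and Fernique, the Gaussian and Matérn kernels satisfy (3) for any $\kappa<\min\{1,\nu\}$.

For $s>0$ and $L\ge0$, let $\mathcal P(s,L)$ be the class of input distributions such that, for every $I\in\mathcal I$,

$$\big\|u\mapsto P_{I,u}\varphi-P_{I,0}\varphi\big\|_{C^s}\le L\quad\text{for all measurable }|\varphi|\le1,\tag{4}$$

$$P_{I,u}\le e^LP_{I,u'}\quad\text{for all }u,u'.\tag{5}$$

Every product distribution belongs to $\mathcal P(s,0)$ for all $s$, including those with discrete or singular marginals. Every distribution with a positive $C^s$ density on $\mathcal X$ with respect to a product distribution belongs to $\mathcal P(s,L)$ for some $L$.

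### 3.3 Regret

An action $a=(I,u)$ produces an input with law $\rho_a=\delta_u\otimes P_a$ and has value $F(a)=\rho_af$. As in Hayashi et al., performance is measured by

$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_aF(a)-F(a_t)\Big].$$

## 4 Algorithm

### 4.1 PEPSQ for unknown dependent input distribution

Our algorithm, phased elimination with partially specified queries (PEPSQ), estimates the conditional distributions only at actions that may still be optimal. It then uses the GP posterior to evaluate those actions.

Let $\mathcal A$ be the set of actions with all coordinates in $\{0,1/N,\dots,1\}$, where $N=\lceil T^{1/\min\{\kappa,s\}}\rceil$. Put $\beta=2\log(|\mathcal A|T^2)=O(\log T)$ and $D=\binom{d+q}{q}$. Phase $\ell=1,2,\dots$ uses

$$\eta_\ell=2^{-\ell},\qquad \varepsilon_\ell=8(10+b)\sqrt\beta\,\eta_\ell,\qquad n_\ell=\Big\lceil\frac{16D^2\beta}{\eta_\ell^2}\Big\rceil,\qquad n'_\ell=\Big\lceil\frac{2(1+\sigma^2)}{\eta_\ell^2}\Big\rceil .$$

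Let $h_\ell$ be the largest dyadic number with $(D+1)e^dLh_\ell^s\le\eta_\ell/2$. A *cell* is a set $\{I\}\times Q$, where $Q\subset[0,1]^I$ is a dyadic cube of side $h_\ell$.

**Algorithm 1 (PEPSQ).** Initially, all actions in $\mathcal A$ are active. Run the following steps for $\ell=1,2,\dots$, stopping after $T$ queries.

1. *Distribution estimation.* In each cell containing an active action, choose at most $D$ active actions $a_j=(I,u_j)$ with the following property. Every active $a=(I,u)$ in the cell has coefficients $c_j(a)\in[-1,1]$ such that $g(u)=\sum_jc_j(a)g(u_j)$ for all polynomials $g$ of degree at most $q$. Query each $a_j$ exactly $n_\ell$ times, let $\hat P_j$ be the empirical law of the resulting $z$, and set
$$\hat\rho_a=\delta_u\otimes\sum_jc_j(a)\hat P_j .$$
2. *Function estimation.* While some active $a$ has $\sigma_t(\hat\rho_a)>10\eta_\ell$, query one such action $n'_\ell$ times. We call these queries a *batch*.
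3. *Elimination.* Deactivate every $a$ with $\hat\rho_a\mu_t<\max_{a'\text{ active}}\hat\rho_{a'}\mu_t-\varepsilon_\ell/4$.

The actions in Step 1 form a barycentric spanner (Awerbuch and Kleinberg 2008). To find them, take the vectors of monomials at the active points and choose among them a basis of their span with maximal volume. Cramer's rule gives $|c_j(a)|\le1$.

### 4.2 Regret bound for general kernels

**Theorem 1.** *Assume (3), and let $p=\max_{I\in\mathcal I}|I|$. For every input distribution satisfying (4), PEPSQ has*

$$\mathrm{BayesRegret}(T)=O\Big(\sqrt{T\log T}\,\big(\sqrt{\gamma_T}+\sqrt{\log T}\big)+L^{\frac p{2s+p}}\,T^{\frac{s+p}{2s+p}}\log T\Big).$$

The proof, in Appendix A, charges Step 1 to the number of cells and Step 2 to the information gain.

Under independence we may take $L=0$, which recovers the growth in $T$ of (1). Theorem 3(b) shows that the exponent of the additional term cannot be reduced for general kernels. Unlike (1), our bounds do not track the dependence on $d$. Their constants involve $|\mathcal I|$, in line with the example of Hayashi et al. (2022, Appendix C).

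### 4.3 Regret bound for Gaussian and Matérn kernels

Define

$$\alpha_I=\min\Big\{2,\ \nu+\frac{|\bar I|}2\Big\},\qquad \zeta=\max_{I\in\mathcal I}\ |I|\Big(\frac1s-\frac1{\alpha_I}\Big)_+,\qquad \theta=\frac{\zeta+1}{\zeta+2}.$$

**Theorem 2.** *Let $k$ be the Gaussian kernel or a Matérn kernel with any $\nu>0$. For every $P\in\mathcal P(s,L)$, PEPSQ has*

$$\mathrm{BayesRegret}(T)=\tilde O(T^\theta).$$

*If $s>2$ and $\nu>2$, the regret is $O(\sqrt T\log T)$.*

The proof is in Appendix B. Whatever $P$ is, the prior confines the $\varepsilon$-optimal actions to a few cubes of side about $\varepsilon^{1/\alpha_I}$. The conditional distributions must be learned at resolution $\varepsilon^{1/s}$, so about $\varepsilon^{-\zeta}$ cells stay active.

The main difficulty is that the roughness of $F$ depends on the unknown distribution and can change from scale to scale. We show that one quantity, a collision probability of the unspecified variables, governs both this roughness and the size of the near-optimal set. The two effects cancel, so the algorithm does not need to know either.

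### 4.4 Regret lower bound

**Theorem 3.** *Let $s,L>0$. Assume that $0<|I|<d$ for all $I\in\mathcal I$ and that no member of $\mathcal I$ contains another.*

*(a) Let $k$ be the Gaussian kernel or a Matérn kernel. For all sufficiently large $T$ and every algorithm, some $P\in\mathcal P(s,L)$ gives*

$$\mathrm{BayesRegret}(T)\ge T^\theta/(\log T)^C.$$

*(b) Let $\mathcal I=\{I\}$ and $p=|I|$. There is a kernel satisfying (3), with $\gamma_T=O(\log T)$, such that for all sufficiently large $T$ every algorithm has regret at least $c\,T^{(s+p)/(2s+p)}$ for some $P\in\mathcal P(s,L)$.*

The proof is in Appendix C. The condition on $\mathcal I$ holds in the usual case where all control variable sets have the same size $p$, with $0<p<d$.

Under these assumptions, $\theta$ is the optimal exponent. In particular, regret $\tilde O(\sqrt T)$ is attainable on $\mathcal P(s,L)$ if and only if $s\ge\max_I\alpha_I$. For $d=5$, $|I|=2$ and $\nu=5/2$, the rates up to logarithms are as follows. The middle column uses the known bound $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (see Takeno and Iwazaki 2026).

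| Input distribution | Hayashi et al. (2022) | Optimal rate |
|---|---|---|
| Independent | $T^{3/4}$ | $T^{1/2}$ |
| Dependent, $s\ge2$ | no bound | $T^{1/2}$ |
| Dependent, $s=1$ | no bound | $T^{2/3}$ |

Since $\theta\to1$ as $s\to0$, some regularity of the conditional distributions is necessary. Also, a rougher prior can make the problem easier. For $d=2$, $|I|=1$ and $s=1$, the optimal exponent is $3/5$ for the Gaussian kernel but $1/2$ for the Matérn kernel with $\nu=1/2$.

## 5 Related work

The closest work is Hayashi et al. (2022). Tay et al. (2023) and Hoang et al. (2024) add costs to the control variable sets, with the unspecified variables drawn from known distributions.

For standard BO, Scarlett (2018) proved nearly matching bounds of order $\sqrt T$ in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained high-probability $\tilde O(\sqrt T)$ bounds for smooth priors in any dimension. Zheng (2026) proved Bayes regret $O(\sqrt T\log\log T)$ for the Gaussian kernel and $\tilde O(\sqrt T)$ for $\nu>2$. Zheng's logarithmic factors are smaller than ours, but all of these results require fully specified queries.

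Zheng's analysis bounds the expected number of near-optimal cubes, and Lemma 5(i) is a counterpart of that bound for $F$. Such counts were used earlier for Brownian motion (Grill et al. 2018; Wang et al. 2022).

The form $(\zeta+1)/(\zeta+2)$ of the exponent is familiar from zooming analyses (Kleinberg et al. 2008; Bubeck et al. 2011). Hölder bandit algorithms (Liu et al. 2021) guarantee the exponent $(s+p)/(2s+p)$ for a $C^s$ reward on $[0,1]^p$, which is strictly larger than $\theta$. Jagadeesan et al. (2022) study a known loss under a distribution that is Lipschitz in the action. Like Theorem 1, their bound has a term that vanishes when the distribution does not depend on the action. In our setting the objective is also unknown, and the near-optimality exponent is derived from the prior.

Several proof techniques are borrowed. Elimination with variance-based sampling follows Li and Scarlett (2022). The change of variables in Lemma 5(i) is Minty's (1962). The lower bounds build on hidden-bump constructions (Kleinberg 2004), on the shift argument of Scarlett (2018), and on perturbation of a Gaussian field by an independent one (see Chatterjee 2014).

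## 6 Conclusion

We removed the independence assumption from BOPSQ with an unknown input distribution and found the optimal regret exponent for the Gaussian and Matérn kernels. PEPSQ needs $s$, $L$ and $T$ as inputs and works on a large grid, and we have not evaluated it experimentally. The exact logarithmic factors, adaptation to $s$, and the necessity of (5) in Theorem 2 remain open.

## A Proof of Theorem 1

Let $\mathcal E$ be the event that $\|f\|_\infty\le b\sqrt\beta$ and that, in every phase and for every active $a$,

$$\|\hat\rho_a-\rho_a\|_k\le\eta_\ell,\qquad|\hat\rho_af-F(a)|\le\eta_\ell\|f\|_\infty\qquad\text{when Step 1 ends},\tag{6}$$

$$|\hat\rho_a(f-\mu_t)|\le10\sqrt\beta\,\eta_\ell\qquad\text{when Step 2 ends}.\tag{7}$$

**Lemma 1.** *We have $\mathbb P(\mathcal E^c)\le C/T$. On $\mathcal E$, every action active in phase $\ell$ satisfies $F(a)\ge\max_{\mathcal A}F-\varepsilon_\ell$.*

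*Proof.* By (4) and Taylor's theorem, on a cube of side $h$ each function $u\mapsto P_{I,u}\varphi$ is within $e^dLh^s$ of a polynomial of degree at most $q$. The coefficients $c_j(a)$ reproduce such polynomials, so

$$\Big\|P_a-\sum_jc_j(a)P_{a_j}\Big\|_{\rm TV}\le(D+1)e^dLh_\ell^s\le\eta_\ell/2 .$$

Condition on $f$ and on the history before the phase, and put $e_j=\delta_u\otimes(\hat P_j-P_{a_j})$. The norm $\|e_j\|_k$ has mean at most $n_\ell^{-1/2}$, and changing one sample changes it by at most $2/n_\ell$. By the inequalities of McDiarmid and Hoeffding, except with probability $3e^{-\beta/2}$,

$$\|e_j\|_k\le2\sqrt{\beta/n_\ell}\le\frac{\eta_\ell}{2D},\qquad|e_jf|\le\|f\|_\infty\sqrt{\beta/n_\ell}\le\frac{\eta_\ell\|f\|_\infty}{2D}.$$

Summing over $j$ gives (6).

Given the past, $(a_t,z_t)$ is independent of $f$. Hence the posterior of $f$ is $\mathcal{GP}(\mu_t,k_t)$, also at the stopping time that ends Step 2. At that time $\hat\rho_a$ is known and $\sigma_t(\hat\rho_a)\le10\eta_\ell$, so (7) fails with probability at most $e^{-\beta/2}$. At most $T$ phases begin. A union bound and (3) give

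$$\mathbb P(\mathcal E^c)\le b'e^{-\beta}+(3D+1)T|\mathcal A|e^{-\beta/2}\le C/T.$$

On $\mathcal E$, the estimates in Step 3 have error at most $\varepsilon_\ell/8$. Thus a maximizer of $F$ on $\mathcal A$ is never eliminated, and every survivor is within $\varepsilon_\ell/2=\varepsilon_{\ell+1}$ of it. For phase 1, use $2\|f\|_\infty\le\varepsilon_1$. ∎

Consider a completed batch at action $a$, and let $\tilde\rho$ be the empirical law of its inputs. Call the batch *successful* if

$$\|\tilde\rho-\rho_a\|_k^2+\sigma^2/n'_\ell\le\eta_\ell^2 .$$

Given the past, the left side has mean at most $(1+\sigma^2)/n'_\ell\le\eta_\ell^2/2$, so the batch succeeds with probability at least $1/2$. By (2), $\sigma_t(\rho_a)\le\eta_\ell$ after a successful batch.

Let $S_\ell$ be the number of successful batches in phase $\ell$, and let $K_\ell$ be the number of cells containing active actions. Both are zero if the phase is not reached.

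**Lemma 2.** *For every $\eta_*>0$,*

$$\mathrm{BayesRegret}(T)\le C\sqrt T+C\sqrt\beta\,\Big(T\eta_*+\sum_{\ell:\,\eta_\ell\ge\eta_*}\frac{1+\mathbb E[(\beta K_\ell+S_\ell)\mathbf 1_{\mathcal E}]}{\eta_\ell}\Big).$$

*Proof.* By (4) and the choice of $N$, we have $\max_aF(a)-\max_{\mathcal A}F\le(1+dL)\|f\|_{C^\kappa}/T$. Discretization therefore costs $O(1)$. By the Cauchy–Schwarz inequality, the event $\mathcal E^c$ costs at most $2T\,\mathbb E[\|f\|_\infty\mathbf 1_{\mathcal E^c}]\le C\sqrt T$.

Let $B_\ell$ be the number of completed batches in phase $\ell$. Whether a batch fits within the horizon is known when it starts, so $\mathbb EB_\ell\le2\mathbb ES_\ell$. Since $n'_\ell S_\ell\le T$,

$$n'_\ell\,\mathbb EB_\ell\le2n'_\ell\,\mathbb E[S_\ell\mathbf 1_{\mathcal E}]+C.$$

The phase makes at most $Dn_\ell K_\ell+n'_\ell(B_\ell+1)$ queries. On $\mathcal E$, each costs at most $\varepsilon_\ell=C\sqrt\beta\,\eta_\ell$ relative to $\max_{\mathcal A}F$. We use these estimates when $\eta_\ell\ge\eta_*$. All later phases together cost at most $C\sqrt\beta\,T\eta_*$. ∎

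We now prove the theorem. On $\mathcal E$, at the start of a successful batch, (6) and the triangle inequality give $\sigma_t(\tilde\rho)\ge8\eta_\ell$. Let $\Sigma$ be the matrix of $k_t$ on the inputs of the batch. Its Rayleigh quotient at the all-ones vector is $n'_\ell\sigma_t(\tilde\rho)^2\ge128\sigma^2$, so

$$\tfrac12\log\det(\mathrm{Id}+\sigma^{-2}\Sigma)\ge1.$$

By the chain rule for information gain, these quantities sum to at most $\gamma_T$. Hence $S_\ell\le\gamma_T$ on $\mathcal E$.

Also, $K_\ell\le|\mathcal I|h_\ell^{-p}\le C(1+(L/\eta_\ell)^{p/s})$. Choose

$$\eta_*=\max\Big\{\sqrt{(\beta+\gamma_T)/T},\ \big(\beta L^{p/s}/T\big)^{s/(2s+p)}\Big\}.$$

The geometric sums in Lemma 2 are then $O(T\eta_*)$. The regret is $O(\sqrt\beta\,T\eta_*)$, which gives the stated bound. ∎

## B Proof of Theorem 2

Fix $I\in\mathcal I$, and put $p=|I|$ and $m=d-p$. For a Matérn kernel and dyadic $r$, define

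$$w(r)=r^\nu\Big(\sum_ZP_{I,0}(Z)^2\Big)^{1/2},$$

where $Z$ ranges over the dyadic cubes of side $r$ in $\mathbb R^m$. The squared mass of a cube lies between $1$ and $2^m$ times the sum of the squared masses of its children. Therefore

$$c\,r^{\nu+m/2}\le w(r)\le r^\nu,\qquad\Big(\frac{r'}r\Big)^{\nu}\le\frac{w(r')}{w(r)}\le\Big(\frac{r'}r\Big)^{\nu+m/2}\quad(r\le r').\tag{8}$$

For the Gaussian kernel, put $w(r)=r^3$.

### B.1 Facts about the kernels

*Splitting.* Suppose $g_1,\dots,g_n\in\mathcal H$ satisfy $\|\sum_jc_jg_j\|_{\mathcal H}\le|c|_2$ for all $c$. Then $\sum_j(\rho g_j)^2\le\|\rho\|_k^2$ for all $\rho$, so $k-\sum_jg_j\otimes g_j$ is a covariance. Thus $f$ has the law of $f'+\sum_j\xi_jg_j$, where the $\xi_j$ are independent standard normals, independent of a GP $f'$.

*Bumps.* For a Matérn kernel, $\mathcal H$ is the restriction to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland 2005, Chap. 10). Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(-1,2)$ and equals $1$ on $[0,1]$. For a dyadic cube $B\subset\mathbb R^d$ of side $r$, let $\phi_B$ be the tensor power of $\phi$ rescaled to $B$. It equals $1$ on $B$ and vanishes outside the concentric triple $3B$. We have

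$$\Big\|\sum_Bc_B\phi_B\Big\|_{\mathcal H}\le Cr^{-\nu}|c|_2.\tag{9}$$

Indeed, the supports have bounded overlap, so the $H^j$ norm is at most $C_jr^{d/2-j}|c|_2$ for each integer $j\ge0$. Interpolating to $j=\nu+d/2$ gives (9).

*Linear functions.* For both kernel families, there are $g_i\in\mathcal H$ and $1\le\Lambda\le C(\log T)^{(d+1)/2}$ such that

$$\sup_{x\in\mathcal X}|g_i(x)-x_i|\le T^{-2},\qquad\sum_{i=1}^d\|g_i\|_{\mathcal H}^2\le\Lambda^2.\tag{10}$$

For Matérn kernels, take $g_i(x)=x_i$. For the one-dimensional Gaussian kernel on $\mathbb R$, the functions $(y/l)^ne^{-y^2/(2l^2)}/\sqrt{n!}$ form an orthonormal basis. Put

$$E_n(y)=e^{-y^2/(2l^2)}\sum_{j\le n}\frac{(y^2/(2l^2))^j}{j!}.$$

Since $(2j)!\le4^jj!^2$, the squared norms of $E_n(y)$ and $yE_n(y)$ are at most $n+1$ and $l^2(n+1)^2$. On $[0,1]$ we have $0\le1-E_n\le(2l^2)^{-n-1}/(n+1)!$. Hence $g_i(x)=x_i\prod_jE_n(x_j)$ satisfies (10) for some $n=O(\log T)$.

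### B.2 Number of batches in a small cube

**Lemma 3.** *There are constants $D'$ and $C_1\ge1$ with the following property. For every dyadic cube $Q\subset[0,1]^I$ of side $r$, there are points $v_1,\dots,v_{D'}\in Q$ and a map $\lambda:Q\to\mathbb R^{D'}$ such that, for all $u\in Q$,*

$$|\lambda(u)|_1\le C_1,\qquad\Big\|\rho_{I,u}-\sum_j\lambda_j(u)\rho_{I,v_j}\Big\|_k\le C_1\big(Lr^s+w(r)\big).$$

*Proof.* Let $\|g\|_{\mathcal H}\le1$ and $v\in Q$, and put $G_v(u)=\int g(u,z)P_{I,v}(dz)$. We first show that, on $Q$, the function $G_v$ is within $Cw(r)$ of a polynomial of bounded degree. For the Gaussian kernel, this holds because the third derivatives of $g$ are uniformly bounded.

For a Matérn kernel, extend $g$ to $\mathbb R^d$ with bounded Sobolev norm. Write $g=\sum_\varrho g_\varrho$ over dyadic $\varrho$, where $g_\varrho$ contains the frequencies $1/(2\varrho)<|\omega|_2\le1/\varrho$, or the whole unit ball if $\varrho=1$. Then $\|g_\varrho\|_2\le C\varrho^{\nu+d/2}$.

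Let $\Psi$ be an even Schwartz function whose Fourier transform is $1$ on the unit ball, and let $\Psi_\varrho=\varrho^{-d}\Psi(\cdot/\varrho)$. Then $g_\varrho=g_\varrho*\Psi_\varrho$.

Let $\pi$ be a finite positive measure and $\iota$ a multi-index. On a dyadic cube of side $\varrho$, the function $|\partial^\iota\Psi_\varrho*\pi|$ is at most $\varrho^{-d-|\iota|}$ times the discrete convolution of the cube masses $\pi(B)$ with a fixed summable sequence. Young's inequality for sequences gives

$$\|\partial^\iota\Psi_\varrho*\pi\|_2\le C\varrho^{-d/2-|\iota|}\Big(\sum_B\pi(B)^2\Big)^{1/2}.$$

Take $\pi=\delta_u\otimes P_{I,v}$. The Cauchy–Schwarz inequality and (5) yield

$$\Big|\partial_u^\iota\int g_\varrho(u,z)P_{I,v}(dz)\Big|\le C\varrho^{-|\iota|}w(\varrho).$$

Fix an integer $n>\nu+m/2$. Approximate the terms with $\varrho<r$ by zero, and the other terms by their Taylor polynomials of degree $n-1$. By (8), the total error on $Q$ is at most

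$$C\sum_{\varrho<r}w(\varrho)+C\sum_{\varrho\ge r}(r/\varrho)^nw(\varrho)\le Cw(r).$$

This proves the claim about $G_v$.

Tensor Lagrange interpolation of a fixed degree, on a fixed set of nodes rescaled to $Q$, has a Lebesgue constant independent of $Q$. Let $v_j^0$ and $\lambda_j^0$ be the nodes and basis polynomials for degree $q$. By (4),

$$\Big\|P_{I,u}-\sum_j\lambda_j^0(u)P_{I,v_j^0}\Big\|_{\rm TV}\le CLr^s.$$

Since $|g|\le1$, the value $\rho_{I,u}g$ is within $CLr^s$ of $\sum_j\lambda^0_j(u)G_{v_j^0}(u)$. As a function of $u$, it is therefore within $C(Lr^s+w(r))$ of a polynomial of some fixed degree $q'$.

Let $v_j$ and $\lambda_j$ be the nodes and basis polynomials for degree $q'$. They do not depend on $g$, and they interpolate $u\mapsto\rho_{I,u}g$ with error at most $C(Lr^s+w(r))$. Taking the supremum over $g$ proves the lemma. ∎

**Lemma 4.** *Suppose $C_1(Lr^s+w(r))\le\eta_\ell$, and let $Q$ be a dyadic cube of side $r$. On $\mathcal E$, phase $\ell$ has at most $C\log(1/\eta_\ell)$ successful batches with actions in $\{I\}\times Q$.*

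*Proof.* Write $\eta=\eta_\ell$. With the nodes of Lemma 3, define a seminorm and a convex body in $\mathbb R^{D'}$ by

$$[y]_t=\sigma_t\Big(\sum_jy_j\rho_{I,v_j}\Big),\qquad V_t=\{y:|y|_1\le C_1,\ [y]_t\le2\eta\}.$$

The bodies increase with $t$. They contain the $\ell_1$ ball of radius $2\eta$, because $[y]_t\le|y|_1$.

Suppose a successful batch at $(I,u)$, with $u\in Q$, starts at time $t$ and ends at time $t'$. By (6) and Lemma 3, $[\lambda(u)]_t>8\eta$ and $[\lambda(u)]_{t'}\le2\eta$. Thus $V_{t'}$ contains both $V_t$ and $(\lambda(u)+V_t)/2$. These two sets are disjoint, since $[\cdot]_t>3\eta$ on the second.

Each such batch therefore multiplies the volume by at least $1+2^{-D'}$. The total increase is at most a factor $(C_1/(2\eta))^{D'}$, which proves the bound. ∎

### B.3 Number of near-optimal cubes

Call a grid point $u$ *$\varepsilon$-optimal* for a function if its value is within $\varepsilon$ of the maximum over the grid in $[0,1]^I$. Let $N(\varepsilon,r)$ be the number of dyadic cubes of side $r$ containing an $\varepsilon$-optimal point for $F(I,\cdot)$.

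**Lemma 5.** *There is a constant $C_2$ such that, for $\varepsilon\ge1/T$, we have $\mathbb EN(\varepsilon,r)\le C$ in each of the following cases:*

*(i) $r^2\ge\Lambda\varepsilon$;*

*(ii) $k$ is a Matérn kernel and $w(r)\ge C_2\sqrt\beta\,\varepsilon$.*

*Proof of (i).* Split off the functions $g_i/\Lambda$, $i\in I$, of (10). We may then write

$$\Lambda F(I,u)=H(u)+\xi\cdot u+e(u),\qquad|e(u)|\le|\xi|_1T^{-2},$$

where $\xi$ is standard normal in $\mathbb R^p$ and independent of $H$. The event $|\xi|_1>T$ contributes at most $|\mathcal A|\,\mathbb P(|\xi|_1>T)\le C$ to the expectation. Outside that event, every $\varepsilon$-optimal point for $F(I,\cdot)$ is $3r^2$-optimal for $H(u)+\xi\cdot u$.

Fix $H$. Let $\Gamma$ be the set of pairs $(v,\xi)$ such that the dyadic cube containing $v$ contains a $3r^2$-optimal point $u$ for this function. For two pairs in $\Gamma$, with such points $u$ and $u'$, adding the two optimality inequalities gives

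$$(\xi-\xi')\cdot(u-u')\ge-6r^2.$$

If also $v+\xi=v'+\xi'$, it follows that

$$|v-v'|_2^2\le6r^2+2\sqrt p\,r\,|v-v'|_2,$$

and so $|v-v'|_2\le Cr$. Hence, for each $y$, the set $\{v:(v,y-v)\in\Gamma\}$ has volume at most $Cr^p$.

Let $\varphi_p$ be the standard normal density. The expected number of cubes in question is

$$r^{-p}\iint\mathbf 1_\Gamma(v,y-v)\,\varphi_p(y-v)\,dv\,dy\le C\int\sup_{v\in[0,1]^p}\varphi_p(y-v)\,dy\le C.$$

*Proof of (ii).* For a dyadic cube $Q$ of side $r$, put

$$g_Q=2e^L\varepsilon\,\frac{\sum_ZP_{I,0}(Z)\,\phi_{Q\times Z}}{\sum_ZP_{I,0}(Z)^2}.$$

By (5), $\rho_{I,u}g_Q\ge2\varepsilon$ for $u\in Q$. Also, $\rho_{I,u}g_Q=0$ for $u\notin3Q$. By (9), $\|g_Q\|_{\mathcal H}\le C\varepsilon/w(r)\le\beta^{-1/2}$ when $C_2$ is large enough.

Let $A_Q$ be the set of objective functions for which the grid maximizer of $F(I,\cdot)$ lies in $3Q$, with ties broken in a fixed order. If $Q$ contains an $\varepsilon$-optimal point, then $f+g_Q\in A_Q$.

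By the Cameron–Martin formula, under the law of $f+g_Q$, the logarithm of its density with respect to the law of $f$ is distributed as $\mathcal N(\|g_Q\|_{\mathcal H}^2/2,\|g_Q\|_{\mathcal H}^2)$. This exceeds $3/2$ with probability at most $e^{-\beta/2}$. Hence

$$\mathbb P(f+g_Q\in A_Q)\le e^{3/2}\,\mathbb P(f\in A_Q)+e^{-\beta/2}.$$

At most $|\mathcal A|$ cubes contain grid points, and each point lies in at most $4^p$ of the sets $3Q$. Summing over $Q$ gives $\mathbb EN(\varepsilon,r)\le e^{3/2}4^p+1$. ∎

### B.4 Completion of the proof

Fix a phase with $\eta=\eta_\ell\ge1/T$, and write $\varepsilon=\varepsilon_\ell$. Let $r$ be the largest dyadic number with $r\le h_\ell$ and $C_1(Lr^s+w(r))\le\eta$. By maximality,

$$r\ge c\,\eta^{1/s}\qquad\text{or}\qquad w(r)\ge c\,\eta.\tag{11}$$

By Lemmas 1 and 4, the contribution of $I$ to $\beta K_\ell+S_\ell$ is at most $C\beta N(\varepsilon,r)$ on $\mathcal E$.

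Let $\bar r$ be the smallest dyadic number satisfying a condition of Lemma 5, or $1$ if there is none. Then $\mathbb EN(\varepsilon,\bar r)\le C$, and subdividing cubes gives

$$\mathbb EN(\varepsilon,r)\le C\max\{1,\bar r/r\}^p.$$

Both conditions fail at $\bar r/2$. Hence $\bar r\le2\sqrt{\Lambda\varepsilon}$ and, for Matérn kernels, $w(\bar r)\le C\beta\eta$. With (8), this gives $\bar r=\tilde O(\eta^{1/\alpha_I})$.

In the first case of (11), we obtain $\bar r/r=\tilde O(\eta^{1/\alpha_I-1/s})$. In the second case, $\bar r/r=\tilde O(1)$. For the Gaussian kernel this follows from $r\ge c\eta^{1/3}$. For a Matérn kernel with $\bar r\ge r$, it follows from

$$(\bar r/r)^\nu\le w(\bar r)/w(r)\le C\beta .$$

Summing over $I$ gives $\mathbb E[(\beta K_\ell+S_\ell)\mathbf 1_{\mathcal E}]=\tilde O(\eta_\ell^{-\zeta})$. Lemma 2 with $\eta_*=T^{-1/(\zeta+2)}$ now gives regret $\tilde O(T^\theta)$.

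Finally, let $s>2$ and $\nu>2$. Both cases of (11) give $r\ge c\eta^{1/s'}$, where $s'=\min\{s,\nu,3\}>2$. With $\delta=1/2-1/s'$, we get $\mathbb EN(\varepsilon,r)\le C+\tilde O(\eta^\delta)$. Lemma 2 with $\eta_*=\sqrt{\beta/T}$ gives regret $O(\beta\sqrt T)+\tilde O(T^{(1-\delta)/2})=O(\sqrt T\log T)$. ∎

## C Proof of Theorem 3

### C.1 Hard input distributions and part (b)

Fix $I\in\mathcal I$ with $p=|I|$, and fix $i_0\notin I$. Let $\chi(x)=2x_{i_0}-1$, so that $|\chi|\le1$, $\int\chi=0$ and $\int\chi^2=1/3$.

For dyadic $h<r$, divide $[0,1]^I$ into *blocks* of side $r$. Divide each block into $M=(r/h)^p\ge2$ cubes, labeled $1,\dots,M$. Fix a smooth $[0,1]$-valued function that is supported inside the unit cube and equals $1$ at its center. Let $\psi_j$ be the sum of its rescaled copies on all cubes labeled $j$. Define densities on $\mathcal X$ by

$$\pi_0=1,\qquad\pi_j(u,z)=1+\varepsilon\,\psi_j(u)\chi(z),\qquad\varepsilon=c_0h^s .$$

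We have $\|\pi_j-1\|_{C^s}\le Cc_0$, and the same bound holds for each marginal density $\pi_{j,J}$, $J\in\mathcal I$. For small $c_0$, the conditional densities therefore satisfy $\|\pi_j/\pi_{j,J}-1\|_{C^s}\le Cc_0$. Fix $c_0\le1/108$ so small that every $\pi_j$ belongs to $\mathcal P(s,L)$.

Let $F_j$ be the value function under $\pi_j$. Put $F^*=\max_uF_0(I,u)$ and $G(u)=\int f(u,z)\chi(z)\,dz$. Call $f$ *hard* if:

- $\|f\|_\infty\le27$ and $G\ge1$;
- $F_0(J,\cdot)\le F^*-1$ for every $J\ne I$;
- $F_0(I,\cdot)\ge F^*-\varepsilon/2$ throughout some block.

**Lemma 6.** *If $96\varepsilon^2T\le M$, then every algorithm has Bayes regret at least $\mathbb P(f\text{ is hard})\,\varepsilon T/8$ under some $\pi_j$.*

*Proof.* Fix a hard $f$. We have $F_j(I,u)=F_0(I,u)+\varepsilon\psi_j(u)G(u)$, so the optimal value under $\pi_j$ is at least $F^*+\varepsilon/2$. All conditional densities are within $4\varepsilon$ of $1$. Hence $F_j(J,\cdot)\le F^*-1+108\varepsilon\le F^*$ for $J\ne I$.

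Let $T_j$ count the queries $(I,u)$ with $\psi_j(u)>0$. Under $\pi_j$, every other query has regret at least $\varepsilon/2$. Also, $\sum_jT_j\le T$.

For any action $(J,v)$, bound the Kullback–Leibler divergence between its conditional laws under $\pi_0$ and $\pi_j$ by the chi-squared divergence. Since $\pi_j/\pi_{j,J}\ge1/3$ and $\pi_{j,J}\ge1/2$, this is at most

$$12\int(\pi_j-\pi_{j,J})^2\,dx^{\bar J}\le12\int(\pi_j-1)^2\,dx^{\bar J}\le12\varepsilon^2\int\psi_j^2\,dx^{\bar J}.$$

These bounds sum over $j$ to at most $12\varepsilon^2$. Let $\mathbb P_j$ be the law of the history under $\pi_j$, given $f$. The law of the output given the input does not depend on $j$. The chain rule therefore gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le12\varepsilon^2T$. By the inequalities of Pinsker and Jensen,

$$\frac1M\sum_j\mathbb E_jT_j\le\frac TM+T\sqrt{\frac{6\varepsilon^2T}M}\le\frac{3T}4 .$$

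The regret averaged over $j$ is thus at least $\varepsilon T/8$. Integrating over $f$ proves the lemma. ∎

For part (b), take $k(x,y)=\chi(x)\chi(y)$, so that $f=\xi\chi$ with $\xi$ standard normal. This kernel satisfies (3) and has $\gamma_T\le\frac12\log(1+T/\sigma^2)$. Since $F_0=0$ and $G=\xi/3$, the function $f$ is hard whenever $3\le\xi\le27$. Apply Lemma 6 with $r=1$ and the largest dyadic $h\le1/2$ such that $96c_0^2h^{2s+p}T\le1$. ∎

### C.2 Part (a) when $\zeta>0$

We use two facts. The first is that, for either kernel family, $f$ lies within distance $1$ of any given continuous function on a cube with positive probability. Indeed, the support of a centered Gaussian measure is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten 2008, Lemma 5.1). Here that space is dense, since it contains all polynomials multiplied by a fixed Gaussian function.

The second fact concerns second differences. For a function $H$ on $\mathbb R^n$, put

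$$\Delta_H(r)=\sup\big\{|H(u+v)+H(u-v)-2H(u)|:u\in[-1,2]^n,\ |v|_\infty\le r\big\}.$$

If $H$ is a centered stationary GP with spectral density at most $C(1+|\omega|_2)^{-2\tau-n}$ for some $\tau>0$, then

$$\mathbb E\Delta_H(r)\le Cr^{\min\{2,\tau\}}\log(1/r)\qquad(r\le1/4).\tag{12}$$

To see this, note that each second difference has variance at most

$$C\int\min\{1,r^4|\omega|_2^4\}(1+|\omega|_2)^{-2\tau-n}\,d\omega\le Cr^{2\min\{2,\tau\}}\log(1/r).$$

The canonical metric of the process of second differences is Hölder in $(u,v)$, so its covering numbers are polynomial. Dudley's entropy bound then gives (12).

Now choose $I$ attaining the maximum in $\zeta$, and write $\alpha=\alpha_I$ and $m=d-p$. Let $\hat k$ be the spectral density of $k$, which is radially decreasing. The process $H(u)=\int_{[0,1]^m}f(u,z)\,dz$ is stationary and extends $F_0(I,\cdot)$ to $\mathbb R^p$. By Plancherel's theorem, its spectral density is

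$$\int\hat k(\omega,\omega')\,\big|\widehat{\mathbf 1_{[0,1]^m}}(\omega')\big|^2\,d\omega'\le C\,\hat k(\omega,0).$$

Thus (12) holds for $H$ with $\min\{2,\tau\}=\alpha$. Here $\tau=\nu+m/2$ for a Matérn kernel, and we take $\tau=3$ for the Gaussian kernel.

Let

$$f^\circ(x)=20\prod_{i\in I}\big(1-4|x_i-\tfrac12|\big)_+ .$$

The event $\|f-f^\circ-6\chi\|_\infty\le1$ has a fixed positive probability. On it, $\|f\|_\infty\le27$, $G\ge1$ and $F^*\ge19$, and $F^*$ is attained at some $u^*\in[1/4,3/4]^I$. Each $J\ne I$ omits a coordinate of $I$, so $F_0(J,\cdot)\le20/4+6+1=12$. If $r\le1/4$ and $u$ lies in the block of $u^*$, then $2u^*-u\in[0,1]^I$, and

$$H(u)\ge2F^*-H(2u^*-u)-\Delta_H(r)\ge F^*-\Delta_H(r).$$

So on this event $f$ is hard whenever $\Delta_H(r)\le\varepsilon/2$.

Choose $h$ so that $\varepsilon\asymp T^{-1/(\zeta+2)}(\log T)^{-p/\alpha}$. Let $r$ be the largest dyadic number with $r^\alpha\le\varepsilon/(\log T)^2$. By (12) and Markov's inequality, $\mathbb P(\Delta_H(r)>\varepsilon/2)\to0$. Moreover,

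$$M\ge c\,\varepsilon^{-\zeta}(\log T)^{-2p/\alpha}\to\infty,\qquad\varepsilon^2T/M\le C(\log T)^{-\zeta p/\alpha}\to0.$$

For large $T$, Lemma 6 gives regret at least $c\,T^\theta(\log T)^{-p/\alpha}$. ∎

### C.3 Part (a) when $\zeta=0$

Here $\theta=1/2$, and we adapt the shift argument of Scarlett (2018). Let $P$ be the product of point masses at $0$. The available inputs form the set $\mathcal X_0=\bigcup_{J\in\mathcal I}U_J$, where $U_J=\{x\in\mathcal X:x^{\bar J}=0\}$.

Fix $I\in\mathcal I$ and $i\in I$, and let $e$ be the $i$th unit vector. Put $\varepsilon=T^{-1/2}$, and let $r$ be the largest dyadic number with $r^{\min\{2,\nu\}}\le\varepsilon/(\log T)^2$. We compare $f$ with $f(\cdot+re)$, which has the same law.

*Separation.* For $\delta>0$, let $A$ be the event that two points $x,x+re\in U_I$ both have values within $\delta$ of $\max_{U_I}f$. Let $W=\sum_j\xi_jg_j$ be independent of $f$, where the $g_j$ satisfy the splitting condition of Sect. B.1. Put $\bar m=\mathbb E\sup_{U_I}|W|$, and let $v$ be the smallest standard deviation of $W(x+re)-W(x)$ over such pairs of points in $U_I$.

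Split $f=f'+W'$, where $W'$ is a copy of $W$. For $\lambda>0$, the process $f+\lambda W$ has the law of $f'+\sqrt{1+\lambda^2}\,W'$. With maxima taken over $U_I$, this gives

$$\mathbb E\max(f+\lambda W)\le\mathbb E\max f+\lambda^2\bar m/2.$$

For a lower bound, condition on $f$. On $A$, use the better of the two points, and otherwise use a maximizer of $f$. This gives

$$\mathbb E\max(f+\lambda W)\ge\mathbb E\max f-\delta+\mathbb P(A)\,\lambda v/\sqrt{2\pi}.$$

Taking $\lambda=\sqrt{\delta/\bar m}$ yields $\mathbb P(A)\le4\sqrt{\delta\bar m}/v$.

If $\nu\ge2$, take $W=\xi g_i/\Lambda$ from (10). Then $\bar m\le2/\Lambda$ and $v\ge r/(2\Lambda)$ for large $T$.

If $\nu<2$, take $W=cr^\nu\sum_B\xi_B\phi_B$ over the dyadic cubes of side $r/4$ in $\mathcal X$, which (9) permits. No bump is nonzero at both $x$ and $x+re$, so $v\ge cr^\nu$. Bounded overlap gives $\bar m\le Cr^\nu\sqrt{\log T}$.

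In both cases, $\mathbb P(A)\to0$ for $\delta=\varepsilon/(\log T)^C$ with $C$ large enough.

*Testing.* By this estimate and the two facts in Sect. C.2, with probability bounded below for large $T$, we have $|f-f^\circ|\le1$ on $[-1,2]^d$, $\Delta_f(r)\le\varepsilon$, and $A$ fails. Fix such an $f$, and put $g=\max_{\mathcal X_0}f-f$.

The maximum over $\mathcal X_0$ is at least $19$ and is attained in $U_I$ with $u\in[1/4,3/4]^I$. At every point of $\mathcal X_0+[-\frac14,\frac14]e$ outside $U_I$, we have $f^\circ=0$ and hence $f\le1$. It follows that $0\le g\le22$ on $\mathcal X_0+[-\frac14,\frac14]e$. The regrets of $x\in\mathcal X_0$ under $f$ and $f(\cdot+re)$ are $g(x)$ and $g(x+re)$, and their sum is at least $\delta$.

The second differences of $j\mapsto g(x+jre)$ are bounded by $\varepsilon$. Move $n\le1/(4r)$ steps from $x$, forward if $g(x+re)\le g(x)$ and backward otherwise. Nonnegativity of $g$ gives

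$$|g(x+re)-g(x)|\le g(x)/n+n\varepsilon.$$

The choice $n=\lfloor\sqrt{g(x)/\varepsilon}\rfloor+1$ is allowed for large $T$, because $r\le\sqrt\varepsilon/\log T$. Therefore

$$|f(x+re)-f(x)|^2\le8\varepsilon g(x)+2\varepsilon^2 .$$

Let $R_0$ and $R_1$ be the expected cumulative regrets under $f$ and $f(\cdot+re)$. If $R_0\le\sqrt T$, the divergence from the first law of the history to the second is at most $(8\varepsilon R_0+2\varepsilon^2T)/(2\sigma^2)\le5/\sigma^2$. Apply the Bretagnolle–Huber inequality to the event that at least half of the queries have $g(x_t)\ge\delta/2$. It gives $R_0+R_1\ge(\delta T/8)e^{-5/\sigma^2}$.

Thus $R_0+R_1\ge c\sqrt T/(\log T)^C$ whether or not $R_0\le\sqrt T$. Since $\mathbb E[R_0+R_1]=2\,\mathrm{BayesRegret}(T)$, the proof is complete. ∎
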